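# Three Branches at a Time: Likelihood Maximization on Both Sides of the Kesten–Stigum Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation of branch lengths on a known binary tree under the $q$-state symmetric model, which includes the Cavender–Farris–Neyman and Jukes–Cantor models. Coordinate maximization has been shown to converge at a tree-independent rate for two states, very short branches and a warm start. We allow the lengths to lie in any fixed interval $[f,g]\subset(0,\infty)$. Given polynomially many samples, the following hold with high probability on every tree. Optimizing the three branches at a random vertex jointly, starting from a distance-based estimate, converges geometrically to the global maximizer of the likelihood over $[f/2,2g]^E$. The rate per sweep depends only on $q$ and $f$. Optimizing one random branch at a time needs order $\Gamma$ sweeps to halve the likelihood gap from the worst nearby start, where $\Gamma$ is the largest ratio between the amounts of information reaching a vertex along two of its branches. The lower bound holds for every non-adaptive update order. The ratio $\Gamma$ is bounded inside the Kesten–Stigum regime and, for two states, can grow polynomially beyond it. Both results follow from a local-to-global inequality for the Fisher information, which also determines the asymptotic variance of each estimated length up to a constant factor.

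## 1 Introduction

Maximum likelihood estimators (MLEs) in large models are often computed by optimizing a few parameters at a time. The speed of such a method depends on the directions in which the likelihood is nearly flat. If each such direction can be assembled cheaply from the permitted moves, a few sweeps suffice. Otherwise the method stalls. In a latent variable model these directions are hard to find, because summing over the hidden states couples all the parameters.

Branch-length estimation in phylogenetics is a standard example. Its likelihood is non-concave and can have several maximizers (Steel, 1994), but optimizing one branch at a time works well in practice (Felsenstein, 1981; Guindon & Gascuel, 2003). Clancy, Lyu and Roch (2025a) gave a rigorous explanation for two states when all flip probabilities are of the same, sufficiently small, order. They prove geometric convergence at a tree-independent rate, given a warm start and a sample size exponential in the diameter of the tree.

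In that regime the hidden states can almost be read off the leaves, and the Fisher information matrix is nearly diagonal. With longer branches this fails. Deep ancestral states may be almost independent of the data, and the smallest eigenvalue of the matrix may be polynomially small. We ask whether local optimization is still fast, and what governs its speed.

### 1.1 Contribution

We work with the $q$-state symmetric model on an arbitrary binary tree with $n$ leaves and true lengths in a fixed interval $[f,g]\subset(0,\infty)$. We do not assume that ancestral states can be reconstructed.

- (*Locality of the Fisher information*, Thm. 3.2) Every perturbation of the lengths is a sum of perturbations of *stars*, the triples of edges at a vertex. The total Fisher information of the pieces is at most a constant times that of the sum.

- (*Statistical guarantee*, Thms. 3.3 and 3.4) With polynomially many samples, the MLE over $[f/2,2g]^E$ is unique with high probability. It estimates each branch at the best possible rate for that branch, up to a logarithmic factor.

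- (*Star maximization*, Thm. 3.5) With polynomially many samples and a distance-based start, maximizing over random stars converges to this MLE at a rate depending only on $q$ and $f$.

- (*Coordinate maximization*, Thm. 3.6 and Cor. 3.8) In random order, the worst-case local halving time of single-branch updates is of the order of an explicit imbalance $\Gamma$. On a complete tree with equal lengths, $\Gamma$ is bounded at any fixed mutation rate. For two states beyond the Kesten–Stigum bound, attaching one outgroup leaf to that tree makes $\Gamma$ polynomial in $n$.

For two states we also treat cyclic update orders near the MLE, losing a factor $\log^6 n$ (Thm. 3.7). The argument has three steps.

**Step 1.** Decompose the score into orthogonal terms indexed by vertices.

**Step 2.** At each vertex, separate the part of a perturbation that only rescales the posterior from the remainder, and prove a telescoping inequality for the remainders.

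**Step 3.** Transfer the resulting inequality to the empirical Hessian.

### 1.2 Related Works

The closest work is Clancy, Lyu and Roch (2025a). It builds on entrywise bounds for the population Hessian (Clancy, Lyu & Roch, 2025b) and on a sensitivity analysis of ancestral posteriors (Clancy, Lyu, Roch & Sly, 2025). We follow these papers in expressing derivatives through magnetizations, whose recursion appears in Borgs et al. (2006). We remove their smallness assumption, warm start and exponential dependence on the diameter. Their region of concavity is an $L^\infty$ box of tree-independent width. Ours is an ellipsoid, so we do not recover that part of their result.

For weighted least squares with multiplicative weights, an edge estimate depends only on average distances between the neighboring clades; see Mihaescu and Pachter (2008) and the references there. Theorem 3.2 can be read as an approximate counterpart for the full likelihood. Our splitting is modeled on the orthogonality gauge for tangent spaces of tree tensor formats (Uschmajew & Vandereycken, 2013). There the inner product factorizes over the leaves and the pieces are exactly orthogonal. The Fisher inner product does not factorize.

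Optimizing the three branches around a vertex is a familiar device when inserting a taxon (Olsen et al., 1994); see also the triplet method of Ranwez and Gascuel (2002). Our contribution is its analysis as an iterative method. The passage from a splitting inequality to a convergence rate is classical (Griebel & Oswald, 1995; 2012).

Dagan et al. (2022) study stationary points of Gaussian latent tree models. Roch and Sly (2017) and Mossel et al. (2011) relate reconstruction thresholds to the sample size needed to recover the topology, which we take as known.

## 2 The Branch-length Estimation Problem

### 2.1 Problem Statement

Let $T=(V,E)$ have $n\ge3$ leaves and all other degrees equal to three. Fix $q\ge2$. Edge $e$ has length $t_e>0$, and we put $\theta_e=e^{-t_e}$. An arbitrary root receives a uniform state in $[q]$. Along $e$, the state is copied with probability $\theta_e$ and is otherwise redrawn uniformly. The cases $q=2$ and $q=4$ are the Cavender–Farris–Neyman and Jukes–Cantor models.

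Write $\sigma_u$ for the state at $u$, $X$ for the leaf states, and $X_A$ for their restriction to a set $A$ of leaves. We observe independent samples $X^{(1)},\dots,X^{(m)}$ from $\mathbb P_{t^*}$. The log-likelihood and the Fisher information are

$$\ell(t)=\frac1m\sum_{j=1}^m\log\mathbb P_t(X^{(j)}),\qquad I=\operatorname{Cov}_{t^*}\big(\nabla\log\mathbb P_{t^*}(X)\big).$$

## 3 Statement of Results

This section states the results. Section 4 outlines the arguments, and the appendices contain complete proofs.

### 3.1 Assumptions

**A1** (Parameter regime). The true parameter $t^*$ lies in $[f,g]^E$, where $0<f\le g<\infty$ are fixed. The search domain is $\mathcal T=[f/2,2g]^E$.

For $z,z'\in\mathbb R^q$, let $\langle z,z'\rangle=\frac1q\sum_sz(s)z'(s)$ and $|z|^2=\langle z,z\rangle$.

**Definition 3.1** (Magnetization and signals). The *magnetization* of a vertex $u$ given a leaf set $A$ is the vector
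$$Z_{u,A}(s)=q\,\mathbb P(\sigma_u=s\mid X_A)-1,\qquad s\in[q].$$
For an internal vertex $u$, its *star* $E_u$ consists of its three edges. The *signal* $y_{u,e}$ along $e\in E_u$ is $\mathbb E|Z_{u,A}|^2$ under $t^*$, where $A$ is the set of leaves reached from $u$ through $e$. Order the three signals as $y_u^{(1)}\ge y_u^{(2)}\ge y_u^{(3)}$, and set

$$\kappa_u=y_u^{(2)}y_u^{(3)},\qquad \kappa_e=\min_{u:\,e\in E_u}\kappa_u,\qquad \kappa=\min_u\kappa_u,\qquad \Gamma=\max_u\frac{y_u^{(1)}}{y_u^{(3)}}.$$

A signal is at most $q-1$, and at least $(q-1)e^{-2D}$ if its branch contains a leaf at path length $D$ from $u$. Each branch has a leaf within $1+\log_2n$ edges. Under A1, therefore, $1/\kappa$ and $\Gamma$ are at most polynomial in $n$.

### 3.2 Comments on Notation

Positive constants $c,C$ depend only on $q,f,g$, and $C_q$ depends only on $q$. They may change between occurrences. For a symmetric matrix $A$ we write $A[v]=v^\top Av$, and $\|v\|_I=I[v]^{1/2}$. We put $\delta=1-\max_e\theta_e^*$, so that $\delta\ge1-e^{-f}$ under A1. For a failure probability $\varepsilon\in(0,1)$, let $L=\log(nm/\varepsilon)$.

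### 3.3 The Likelihood Landscape

To each internal vertex attach the quadratic form
$$M_u[v]=\sum_{\{e,e'\}\subset E_u}y_{u,e}\,y_{u,e'}\,(v_e+v_{e'})^2,$$
where the sum runs over the three pairs of distinct edges. The following inequality is our main tool. It does not need A1.

**Theorem 3.2** (Locality of the Fisher information). *Let $T$ be any binary tree and $t^*\in(0,\infty)^E$.*

*(i) Every $v\in\mathbb R^E$ can be written as $v=\sum_uv^u$, with $v^u$ supported on $E_u$, so that*
$$\sum_uM_u[v^u]\le130\,q^4\,I[v].$$

*(ii) If $v$ is supported on $E_u$, then $I[v]\le C_q\delta^{-1}M_u[v]$.*

*(iii) For every edge $e$,*
$$\frac{\delta}{C_q\kappa_e}\le(I^{-1})_{ee}\le\frac{260q^4}{\kappa_e},\qquad\text{and}\qquad\frac{\kappa}{260q^4}\le\lambda_{\min}(I)\le\frac{C_q\kappa}{\delta}.$$

For leaves $i,j$, let $\rho_{ij}=(q\,\mathbb P_t(X_i=X_j)-1)/(q-1)$. This is the product of the $\theta_e$ along their path. At one endpoint of an edge $e$, choose a leaf at smallest graph distance in each of the two other branches, and call these $i,j$. If the endpoint is a leaf, take $i=j$ to be that leaf. Choose $k,l$ likewise at the other endpoint. Then
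$$t_e=\frac12\log\frac{\rho_{ij}\rho_{kl}}{\rho_{ik}\rho_{jl}}.\tag{1}$$
The *four-point estimate* $\tilde t$ uses empirical frequencies in (1) and clips the result to $[f/2,2g]$. An undefined coordinate is set to $g$.

**Theorem 3.3** (Finite-sample landscape). *Assume A1. There are constants $c_0,C_0,C_1$, depending only on $q,f,g$, with the following properties. Let $r=c_0\kappa^{3/2}$ and $\mathcal B=\{t:\|t-t^*\|_I\le r\}$. Then $\mathcal B\subset\mathcal T$. If*
$$m\ge C_0\,\kappa^{-3}\,nL,\tag{2}$$
*there is an event $\mathcal G$ of probability at least $1-\varepsilon$ on which:*

*(i) $\frac12I\preceq-\nabla^2\ell\preceq2I$ throughout $\mathcal B$. The unique maximizer $\hat t$ of $\ell$ on $\mathcal B$ satisfies $\|\hat t-t^*\|_I\le r/25$.*

*(ii) Under the stronger condition*
$$m\ge n^{C_1}\log(2/\varepsilon),\tag{3}$$
*we also have $\|\tilde t-t^*\|_I\le r/25$ and $\sup_{\mathcal T\setminus\mathcal B}\ell<\ell(\tilde t)$. In particular, $\hat t$ is the unique global maximizer on $\mathcal T$.*

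### 3.4 Statistical and Computational Guarantees

**Theorem 3.4** (Error of each branch length). *Assume A1.*

*(i) Under (2), on $\mathcal G$, every edge satisfies*
$$|\hat t_e-t_e^*|\le\frac C{\sqrt{\kappa_e}}\left(\sqrt{\frac{\log(n/\varepsilon)}m}+\frac{nL}{\kappa^{3/2}m}\right).$$

*(ii) For each edge $e$ and each $0<\eta\le f/4$ there is a $t'\in\mathcal T$, differing from $t^*$ on one star, with the following property. If $m\le c/(\kappa_e\eta^2)$, every estimator of $t_e$ errs by at least $\eta$ with probability at least $1/4$ under $t^*$ or under $t'$.*

The first term in (i) dominates once $m\ge\kappa^{-3}n^2L^2$. In that range the two bounds match up to the logarithm.

A *block update* maximizes $\ell$ exactly over the lengths in one block, holding the others fixed and staying in a domain $\mathcal D$. In *coordinate maximization* the blocks are the $2n-3$ edges. In *star maximization* they are the $n-2$ stars. A *sweep* consists of as many updates as there are blocks, and $t^k$ is the iterate after $k$ sweeps. In *random order*, the blocks are drawn independently and uniformly. Put $\operatorname{gap}(t)=\ell(\hat t)-\ell(t)$. We consider two kinds of run:

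- A *global run* assumes (3) and uses $\mathcal D=\mathcal T$ and $t^0=\tilde t$. It needs only $T,f,g$ and the data.
- A *confined run* assumes only (2), and uses $\mathcal D=\mathcal B$ and any $t^0$ with $\|t^0-t^*\|_I\le r/25$. Its iterates never reach the boundary of $\mathcal B$.

Expectations in the next two theorems are over the update order.

**Theorem 3.5** (Star maximization). *Assume A1. On $\mathcal G$, every global or confined run of star maximization in random order satisfies*
$$\mathbb E\operatorname{gap}(t^k)\le e^{-\delta k/C_q}\operatorname{gap}(t^0)\qquad\text{for all }k\ge0.$$
*Moreover, $\|t^k-\hat t\|_I^2\le4\operatorname{gap}(t^k)$.*

The size of the tree, its shape and its longest branch affect the sample size, but not this rate.

**Theorem 3.6** (Coordinate maximization). *Assume A1. On $\mathcal G$ the following hold, with constants depending only on $q$ and $f$.*

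*(i) Every global or confined run in random order satisfies $\mathbb E\operatorname{gap}(t^k)\le e^{-ck/\Gamma}\operatorname{gap}(t^0)$.*

*(ii) There is a direction $h\ne0$ with the following property, for the domain of either kind of run. Take any sequence of single-edge updates, of bounded length and chosen independently of the iterates, which updates each edge at most $k$ times in expectation. If $t(s)$ is its output from the start $\hat t+sh$, then*
$$\lim_{s\to0}\frac{\mathbb E\operatorname{gap}(t(s))}{\operatorname{gap}(\hat t+sh)}\ge1-\frac{Ck}\Gamma.$$

**Theorem 3.7** (Cyclic order, two states). *Assume A1 and $q=2$, and fix any cyclic order of the blocks. On $\mathcal G$, for the domain of either kind of run, there is a neighborhood of $\hat t$ in which one sweep multiplies the gap by at most*
$$1-\frac c{\log^6n}\quad\text{for stars},\qquad 1-\frac c{\Gamma\log^6n}\quad\text{for edges}.$$

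We do not quantify this neighborhood. Theorems 3.6(ii) and 3.7 determine, up to logarithms, the worst-case local halving time of the cyclic algorithm of Clancy, Lyu and Roch on every tree satisfying A1.

For the examples, let $T_d$ consist of two complete binary trees of height $d\ge1$ with their roots joined by an edge. Let $T_d^+$ be obtained by subdividing that edge and attaching one leaf. When all edges have the same parameter $\theta$, let $x_d$ be the mean squared magnetization of the root of a complete tree of height $d$ given its leaves.

**Corollary 3.8** (The role of the Kesten–Stigum bound).

*(a) Under A1, if $2e^{-2g}>1$, then $\kappa\ge c$ and $\Gamma\le C$ on every tree.*

*(b) On $T_d$ with any common parameter $\theta\in(0,1)$, we have $\Gamma\le\theta^{-4}$. Also $\lambda_{\min}(I)\asymp x_{d-1}^2$, with constants depending on $q$ and $\theta$.*

*(c) If $q=2$ and all edges of $T_d^+$ have parameter $\theta$ with $2\theta^2<1$, then $\Gamma\ge((n-1)/2)^\nu$, where $\nu=\log_2(1/(2\theta^2))$.*

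*(d) Under A1, for a uniformly random or Yule–Harding topology, $\Gamma$ and $1/\kappa$ are at most $(\log n)^C$ with probability tending to one.*

For two states, (a) and (c) identify the Kesten–Stigum bound as the threshold for coordinate maximization to be fast on all trees. Star maximization has no such threshold. Parts (b) and (d) show that single-branch updates remain fast on complete and typical trees beyond it.

Part (b) also shows that $I$ is uniformly nondegenerate on $T_d$ exactly when root reconstruction is possible. For large $q$ this includes parameters beyond the Kesten–Stigum bound (Mossel, 2001).

## 4 Sketch of Proofs

### 4.1 The Flat Direction at a Vertex

Let $\zeta^u$ be the vector supported on $E_u$ with entries $(1,-1,-1)$, listed in decreasing order of signal. It preserves the distances from the strongest branch to the other two, so the change can be detected only by using both weak branches. Accordingly,
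$$M_u[\zeta^u]=4\kappa_u,\qquad M_u[v]\ge\kappa_u\sum_{e\in E_u}v_e^2.\tag{4}$$
The inequality follows from $\sum_{i<j}(v_i+v_j)^2=\sum_iv_i^2+(\sum_iv_i)^2$.

Changing only the strongest edge has curvature at least of order $y_u^{(1)}y_u^{(2)}$. The ratio of the two curvatures is the source of $\Gamma$. A star update moves along $\zeta^u$ directly. Theorem 3.2 shows that no further obstruction arises from directions spread over many vertices.

### 4.2 Sketch of the Proof of Thm. 3.2

Root the tree and perturb the lengths. The derivative of the magnetization at $u$ is a multiple of that magnetization plus an orthogonal remainder $R_u$. The multiple acts like a change in the edge above $u$, so we pass it to the parent's star. This defines the splitting.

A remainder is either passed upward or detected at the current vertex, where it contributes to the Fisher information. Lemma A.4 makes this precise, with coefficient exactly one on the part passed upward. We weight that inequality by the signal arriving from outside the subtree, and the sum over vertices telescopes.

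### 4.3 Sketch of the Proofs of Thms. 3.3–3.7

Derivatives of the log-likelihood are conditional cumulants of sums of independent edge variables. This gives tail bounds that do not involve the diameter, and a net argument compares the empirical Hessian with $-I$. A block update then behaves like an orthogonal projection in the Fisher metric, and Theorem 3.2 gives the rates.

## Conclusion

For symmetric models with lengths in a fixed range, imbalance of information at a single vertex is the only local obstruction to fast coordinate maximization in random order. Updating three branches together removes it.

Several questions remain open. Our rate degrades as the shortest branch tends to zero, and we do not know whether it must. We have not optimized the sample sizes, and we do not prove the logarithmic sample complexity suggested by Clancy, Lyu and Roch (2025b). The proof uses the symmetry of the states, so general reversible models and rate variation across sites need further ideas.

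## References

Borgs, C., Chayes, J., Mossel, E., Roch, S. (2006). The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels. *FOCS*.

Clancy, D., Lyu, H., Roch, S. (2025a). Sample complexity of branch-length estimation by maximum likelihood. *ICML*; arXiv:2507.22038.

Clancy, D., Lyu, H., Roch, S. (2025b). Likelihood landscape of binary latent model on a tree. arXiv:2501.17622.

Clancy, D., Lyu, H., Roch, S., Sly, A. (2025). Likelihood-based root state reconstruction on a tree: sensitivity to parameters and applications. arXiv:2501.13208.

Dagan, Y., Daskalakis, C., Kandiros, A. V. (2022). EM's convergence in Gaussian latent tree models. arXiv:2211.11904.

Erdős, P. L., Steel, M., Székely, L., Warnow, T. (1999). A few logs suffice to build (almost) all trees (I). *Random Struct. Algorithms* 14.

Evans, W., Kenyon, C., Peres, Y., Schulman, L. (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10.

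Felsenstein, J. (1981). Evolutionary trees from DNA sequences: a maximum likelihood approach. *J. Mol. Evol.* 17.

Gao, J. (2015). Quantum union bounds for sequential projective measurements. *Phys. Rev. A* 92.

Griebel, M., Oswald, P. (1995). On the abstract theory of additive and multiplicative Schwarz algorithms. *Numer. Math.* 70.

Griebel, M., Oswald, P. (2012). Greedy and randomized versions of the multiplicative Schwarz method. *Linear Algebra Appl.* 437.

Guindon, S., Gascuel, O. (2003). A simple, fast, and accurate algorithm to estimate large phylogenies by maximum likelihood. *Syst. Biol.* 52.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. R. Stat. Soc. B* 44.

Mihaescu, R., Pachter, L. (2008). Combinatorics of least squares trees. arXiv:0802.2395.

Mossel, E. (2001). Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.* 11.

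Mossel, E., Roch, S., Sly, A. (2011). On the inference of large phylogenies with long branches: how long is too long? *Bull. Math. Biol.* 73.

Olsen, G., Matsuda, H., Hagstrom, R., Overbeek, R. (1994). fastDNAml. *Comput. Appl. Biosci.* 10.

Ranwez, V., Gascuel, O. (2002). Improvement of distance-based phylogenetic methods by a local maximum likelihood approach using triplets. *Mol. Biol. Evol.* 19.

Roch, S., Sly, A. (2017). Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probab. Theory Relat. Fields* 169.

Steel, M. (1994). The maximum likelihood point for a phylogenetic tree is not unique. *Syst. Biol.* 43.

Uschmajew, A., Vandereycken, B. (2013). The geometry of algorithms using hierarchical tensors. *Linear Algebra Appl.* 439.

---

# Supplementary Material

## A Proof of Theorem 3.2

All expectations in this appendix are under $t^*$.

### A.1 Symmetry and merging

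Let $\mathbb V=\{z\in\mathbb R^q:\sum_sz(s)=0\}$. Call a function $G:[q]^A\to\mathbb V$ *equivariant* if $G(\pi X_A)(\pi s)=G(X_A)(s)$ for every permutation $\pi$ of the states. Magnetizations and their derivatives in $t$ are equivariant.

Write $(G,G')=\mathbb E\langle G,G'\rangle$ and $\|G\|^2=(G,G)$. For disjoint leaf sets, $\mathbb E_\otimes$ denotes expectation under the product of their marginal laws.

**Lemma A.1.** *Equivariant functions have mean zero. If $G,G'$ are equivariant functions of $X_A$, and $H,H'$ are equivariant functions of $X_{A'}$ with $A\cap A'=\emptyset$, then*
$$\mathbb E_\otimes\big[\langle G,H\rangle\langle G',H'\rangle\big]=\frac{(G,G')(H,H')}{q-1}.$$

*Proof.* The law of $X_A$ is invariant under permutations of the states. So $\mathbb EG$ is a constant vector in $\mathbb V$, hence zero. The matrix $\mathbb E[G(s)G'(s')]$ is invariant under simultaneous permutations and has zero row sums. It therefore equals $(G,G')(q\mathbf 1_{s=s'}-1)/(q-1)$. Integrate over $X_A$ using this formula, and then over $X_{A'}$. ∎

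Define the bilinear map $z\circ z'=zz'-\langle z,z'\rangle\mathbf 1$, where $zz'$ is the coordinatewise product.

**Lemma A.2.** *Let $u$ be internal, and let $A,A'$ be leaf sets such that no branch at $u$ meets both. Let $Y,Y',Z$ be the magnetizations of $u$ given $A$, $A'$ and $A\cup A'$, and put $\mu=\langle Y,Y'\rangle$. Then $0<1+\mu\le q$, and*
$$\mathbb P(X_{A\cup A'})=\mathbb P(X_A)\mathbb P(X_{A'})(1+\mu),\qquad(1+\mu)Z=Y+Y'+Y\circ Y',\tag{5}$$
$$(1+\mu)|Z-Y|^2\le4q^2|Y'|^2,\tag{6}$$
$$\|Y\|^2\le\|Z\|^2\le\|Y\|^2+4q^2\|Y'\|^2.\tag{7}$$

*Proof.* We have $\mathbb P(X_A\mid\sigma_u=s)=\mathbb P(X_A)(1+Y(s))$, and $X_A,X_{A'}$ are independent given $\sigma_u$. Bayes' rule gives (5) and the range of $\mu$.

Let $p_s=(1+Y(s))/q$, a probability vector. Then $\mu=\sum_sp_sY'(s)$ and $Z(s)-Y(s)=qp_s(Y'(s)-\mu)/(1+\mu)$. If $1+\mu\ge\frac12$, the left side of (6) is at most
$$2q\sum_sp_s(Y'(s)-\mu)^2\le2q\sum_sY'(s)^2=2q^2|Y'|^2.$$
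Otherwise some $Y'(s)<-\frac12$, so $|Y'|^2\ge1/(4q)$. Since $|Z-Y|^2\le2q$ always, the left side is at most $q\le4q^2|Y'|^2$.

Finally, $Y=\mathbb E[Z\mid X_A]$. Hence $\|Z\|^2-\|Y\|^2=\mathbb E_\otimes[(1+\mu)|Z-Y|^2]$, and (7) follows from (6). ∎

### A.2 An orthogonal decomposition of the score

Root $T$ at a leaf $o$ with neighbor $u_0$. For $u\ne o$, let $e_u$ be the edge to its parent and $\theta_u=\theta_{e_u}$. Let $X_u$ be the leaf states in the subtree of $u$, and let $Z_u$ be the magnetization of $u$ given $X_u$. The magnetization of the parent given $X_u$ is $Y_u=\theta_uZ_u$.

Put $y_u=\|Y_u\|^2$, and let $w_u$ be the mean squared magnetization of $u$ given all leaves outside its subtree. If $u$ has children $a,b$, its three signals are $y_a,y_b,w_u$. By (7),
$$w_a\le\theta_a^2(w_u+4q^2y_b).\tag{8}$$

Fix $v\in\mathbb R^E$. A dot denotes the derivative at $t^*$ in direction $-v$, so that $\dot\theta_e=v_e\theta_e$. Define a number $\beta_u$ and an equivariant function $R_u$ by
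$$\dot Z_u=\beta_uZ_u+R_u,\qquad(R_u,Z_u)=0,$$
and let $N_u=\|R_u\|^2$. At a leaf, $\beta_u=N_u=0$. With $\alpha_u=v_{e_u}+\beta_u$,
$$\dot Y_u=\alpha_uY_u+\theta_uR_u.\tag{9}$$

For internal $u$ with children $a,b$, let $\mu_u=\langle Y_a,Y_b\rangle$. At the root, let $\mu_o=\langle Y_{u_0},\chi(\sigma_o)\rangle$, where $\chi(s)(s')=q\mathbf 1_{s=s'}-1$. In both cases put
$$D_u=\frac{\dot\mu_u}{1+\mu_u},\qquad\mathcal E_u=\mathbb ED_u^2.$$

**Lemma A.3.** *We have $I[v]=\mathcal E_o+\sum_{u\text{ internal}}\mathcal E_u$. For internal $u$ with children $a,b$, we have $\mathbb E[D_u\mid X_a]=\mathbb E[D_u\mid X_b]=0$ and*
$$y_ay_b(\alpha_a+\alpha_b)^2+y_b\theta_a^2N_a+y_a\theta_b^2N_b\le q^2\mathcal E_u.\tag{10}$$
*At the root,*
$$w_{u_0}\big(\alpha_{u_0}^2\|Z_{u_0}\|^2+N_{u_0}\big)\le q^2\mathcal E_o.\tag{11}$$

*Proof.* Iterating (5) gives $\mathbb P(X)=q^{-n}\prod(1+\mu_u)$, where the product runs over $o$ and the internal vertices. So the score in direction $-v$ is $\sum D_u$. By (5) and Lemma A.1,
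$$\mathbb E[D_u\mid X_a]=\langle\dot Y_a,\mathbb EY_b\rangle+\langle Y_a,\mathbb E\dot Y_b\rangle=0.$$
Likewise $\mathbb E[D_o\mid X_{u_0}]=0$. Thus each term is orthogonal to those of its descendants.

Each $D_u$ is invariant under permutations of the states, so $\mathbb E[D_u\mid\sigma_u]=\mathbb ED_u=0$. By the Markov property, terms in disjoint subtrees are also orthogonal. This proves the formula for $I[v]$.

Next, $\mathcal E_u=\mathbb E_\otimes[\dot\mu_u^2/(1+\mu_u)]\ge q^{-1}\mathbb E_\otimes\dot\mu_u^2$. By (9),
$$\dot\mu_u=(\alpha_a+\alpha_b)\langle Y_a,Y_b\rangle+\theta_a\langle R_a,Y_b\rangle+\theta_b\langle Y_a,R_b\rangle.$$
Lemma A.1 shows that these three terms are orthogonal under $\mathbb E_\otimes$, and that $(q-1)\mathbb E_\otimes\dot\mu_u^2$ is the left side of (10). In the same way $(q-1)\mathbb E_\otimes\dot\mu_o^2$ is the left side of (11), because $w_{u_0}=(q-1)\theta_{u_0}^2$. ∎

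### A.3 The one-step inequality

For internal $u$ with children $a,b$, define
$$H_u=y_a(\alpha_a-\beta_u)^2+y_b(\alpha_b-\beta_u)^2.$$

**Lemma A.4.** $\ \theta_a^2N_a+\theta_b^2N_b+\frac14H_u\le N_u+12q^3\mathcal E_u$.

*Proof.* Drop the subscript $u$ from $\mu,\beta,H,D,\mathcal E$. Differentiate the second identity in (5), and subtract $\beta$ times that identity. This gives
$$(1+\mu)R_u+\dot\mu Z_u=\sum_{i\in\{a,b\}}\big[\theta_iR_i+(\alpha_i-\beta)Y_i\big]+\Xi,\tag{12}$$
where $\Xi=\dot Y_a\circ Y_b+Y_a\circ\dot Y_b-\beta\,Y_a\circ Y_b$. Under the product law, $\Xi$ has conditional mean zero given $X_a$, and also given $X_b$.

Use the test function
$$\Phi=\Phi_a+\Phi_b,\qquad\Phi_i=\theta_iR_i+\tfrac12(\alpha_i-\beta)Y_i.$$
Take the inner product of (12) with $\Phi$ and apply $\mathbb E_\otimes$. By (5) and Lemma A.1,
$$S:=\theta_a^2N_a+\theta_b^2N_b+\tfrac12H=\mathbb E\langle R_u,\Phi\rangle+\mathbb E\big[D\langle Z_u,\Phi\rangle\big].\tag{13}$$

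*The first term.* We have $\|\Phi_a\|^2+\|\Phi_b\|^2=S-\frac14H$. By (5), Lemma A.1 and $y_a,y_b\le q-1$,
$$2\,\mathbb E\langle\Phi_a,\Phi_b\rangle=2\,\mathbb E_\otimes\big[\mu\langle\Phi_a,\Phi_b\rangle\big]=\frac{y_ay_b(\alpha_a-\beta)(\alpha_b-\beta)}{2(q-1)}\le\frac H4.$$
Hence $\mathbb E|\Phi|^2\le S$, and so $\mathbb E\langle R_u,\Phi\rangle\le\frac12(N_u+S)$.

*The second term.* Since $\mathbb E[D\mid X_a]=0$, we may replace $Z_u$ by $Z_u-Y_a$ in the part involving $\Phi_a$. Cauchy–Schwarz and (6) then give
$$\mathbb E\big[D\langle Z_u,\Phi_a\rangle\big]\le\sqrt{\mathcal E}\,\Big(\mathbb E_\otimes\big[(1+\mu)|Z_u-Y_a|^2|\Phi_a|^2\big]\Big)^{1/2}\le2q\sqrt{\mathcal Ey_b}\,\|\Phi_a\|.$$
The same holds with $a$ and $b$ exchanged. By (10), $y_b\|\Phi_a\|^2+y_a\|\Phi_b\|^2\le q^2\mathcal E+qH/4$. The second term of (13) is therefore at most
$$\sqrt{8q^2\mathcal E\,(q^2\mathcal E+qH/4)}\le3q^2\mathcal E+\sqrt{2q^3\mathcal EH}\le6q^3\mathcal E+\frac H8.$$

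Substituting both bounds in (13) gives $S\le N_u+12q^3\mathcal E+H/4$, which is the claim. ∎

### A.4 Completing the proof

*Proof of Theorem 3.2(i).* Multiply Lemma A.4 by $w_u$, and recall that $w_u\le q$. Using (8) and then (10), we obtain
$$w_aN_a+w_bN_b+\tfrac14w_uH_u\le w_uN_u+16q^4\mathcal E_u.$$
Sum over the internal vertices. All terms $w_uN_u$ cancel except $w_{u_0}N_{u_0}$, which is at most $q^2\mathcal E_o$ by (11). Thus
$$\sum_uw_uH_u\le64q^4I[v].\tag{14}$$

Let $\bar v^u$ have entries $\alpha_a,\alpha_b,-\beta_u$ on $e_a,e_b,e_u$. Then
$$M_u[\bar v^u]=y_ay_b(\alpha_a+\alpha_b)^2+w_uH_u.$$
By (10) and (14), $\sum_uM_u[\bar v^u]\le(q^2+64q^4)I[v]$.

Since $\alpha_u-\beta_u=v_{e_u}$, the sum $\sum_u\bar v^u$ agrees with $v$ except on $e_{u_0}$, where $\alpha_{u_0}$ is missing. Add this entry to $\bar v^{u_0}$, and call the resulting family $(v^u)$. For the children $a,b$ of $u_0$, (7) and (11) show that the added vector has $M_{u_0}$-value
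$$w_{u_0}(y_a+y_b)\alpha_{u_0}^2\le2w_{u_0}\|Z_{u_0}\|^2\alpha_{u_0}^2\le2q^2I[v].$$
Therefore $\sum_uM_u[v^u]\le(128q^4+6q^2)I[v]\le130q^4I[v]$. ∎

*Proof of Theorem 3.2(ii).* Let $Y_1,Y_2,Y_3$ be the magnetizations of $u$ from its three branches, with signals $y_1,y_2,y_3$. The marginal laws of the branches do not depend on the lengths in $E_u$. Relative to their product, $X$ has density
$$\Delta=\frac1q\sum_s\prod_{i=1}^3(1+Y_i(s))=1+\sum_{i<j}\langle Y_i,Y_j\rangle+\langle Y_1Y_2,Y_3\rangle.\tag{15}$$
Hence $I[v]=\mathbb E_\otimes[\dot\Delta^2/\Delta]$, where
$$\dot\Delta=\sum_{i<j}(v_i+v_j)\langle Y_i,Y_j\rangle+(v_1+v_2+v_3)\langle Y_1Y_2,Y_3\rangle.$$
By (4), $y_1y_2y_3\|v\|_2^2\le qM_u[v]$. It follows that $\mathbb E_\otimes\dot\Delta^2\le C_qM_u[v]$.

Each factor $1+Y_i(s)$ is at least $\delta$ and averages to one over $s$. So $\Delta\ge\delta/2$ whenever some $\|Y_i\|_\infty\le\frac12$. This event contributes at most $C_qM_u[v]/\delta$.

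By Markov's inequality, the complementary event has product probability at most $C_qy_1y_2y_3$. We always have $|\dot\Delta|\le C_q\|v\|_2$. We also have $|\dot\Delta|/\Delta\le\|v\|_1/\delta$, because $|Y_i(s)|/(1+Y_i(s))\le1/\delta$. So this event contributes at most $C_qy_1y_2y_3\|v\|_2^2/\delta\le C_qM_u[v]/\delta$. ∎

*Proof of Theorem 3.2(iii).* An edge lies in at most two stars. By (i) and (4),
$$\sum_e\kappa_ev_e^2\le2\sum_u\kappa_u\|v^u\|_2^2\le260q^4I[v].$$
This gives the upper bound on $(I^{-1})_{ee}$ and the lower bound on $\lambda_{\min}(I)$. By (ii) and (4), $I[\zeta^u]\le C_q\kappa_u/\delta$. The other two bounds follow, since $(I^{-1})_{ee}\ge(\zeta^u_e)^2/I[\zeta^u]$. ∎

## B Proofs of the Landscape and Statistical Guarantees

**Lemma B.1.** *Assume A1. Let $t\in\mathcal T$ and $\|v\|_2=1$, and let $l_k$ be the $k$th derivative of $\log\mathbb P_t(X)$ in direction $v$. Then $|l_k|\le Cn^{k/2}$ for $k=1,2,3$, and $\|I\|_{\rm op}\le C$. If $\|t-t^*\|_2\le1$, then*
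$$\mathbb E_{t^*}e^{c|l_2|}\le C,\qquad\mathbb E_{t^*}|l_3|\le C.$$

*Proof.* Let $\xi_e$ indicate that the endpoints of $e$ have different states. These are independent Bernoulli variables with means $(1-1/q)(1-e^{-t_e})\in[c,1-c]$. The law of $X$ given $\xi$ does not depend on $t$.

Let $A_k$ be the $k$th directional derivative of $\log\mathbb P_t(\xi)$. Under $\mathbb P_t$, $A_1$ is a sum of independent centered terms bounded by $C|v_e|$. So $|A_1|\le C\sqrt n$, and $A_1$ is sub-Gaussian with constant parameter. Also $|A_2|,|A_3|\le C$. Differentiating the sum over $\xi$, as in Louis (1982), gives
$$l_1=\mathbb E_t[A_1\mid X],\qquad l_2=\mathbb E_t[A_2\mid X]+\operatorname{Var}_t(A_1\mid X),$$
$$l_3=\mathbb E_t[A_3\mid X]+3\operatorname{Cov}_t(A_1,A_2\mid X)+\mathbb E_t[(A_1-l_1)^3\mid X].$$
Hence $|l_k|\le C(1+\mathbb E_t[|A_1|^k\mid X])$, which gives the deterministic bounds. By Jensen's inequality, $\mathbb E_tl_1^2$, $\mathbb E_te^{2c|l_2|}$ and $\mathbb E_tl_3^2$ are at most $C$. The first of these bounds $\|I\|_{\rm op}$.

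Finally, when $\|t-t^*\|_2\le1$, data processing from $\xi$ to $X$ gives
$$\mathbb E_t\Big[\big(\mathbb P_{t^*}(X)/\mathbb P_t(X)\big)^2\Big]\le\prod_e\big(1+C(t_e-t_e^*)^2\big)\le C.$$
Cauchy–Schwarz transfers the moment bounds to $\mathbb P_{t^*}$. ∎

*Proof of Theorem 3.3.* Let $\mathcal G$ be the intersection of the events (16) and (17) below and, under (3), the event (18). Each will have probability at least $1-\varepsilon/3$.

*The Hessian.* Let $U=\{t\in\mathcal T:\|t-t^*\|_2\le1\}$. By Lemma B.1 and polarization, the population Hessian is $C$-Lipschitz on $U$ in operator norm, and the empirical Hessian is $Cn^{3/2}$-Lipschitz. The population Hessian at $t^*$ is $-I$.

Take an $(nm)^{-2}$-net of $U$ and a $\frac14$-net of the unit sphere. There are at most $e^{CnL}$ pairs of net points. Bernstein's inequality for the sub-exponential variable $l_2$ and a union bound give, for $m\ge nL$,
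$$\|\nabla^2\ell(t)+I\|_{\rm op}\le C\Big(\|t-t^*\|_2+\sqrt{nL/m}\Big)\qquad\text{for all }t\in U.\tag{16}$$

By Theorem 3.2(iii), points of $\mathcal B$ satisfy $\|t-t^*\|_2\le Cc_0\kappa$. Since $\kappa\le q^2$, we have $\mathcal B\subset U$ for small $c_0$. If $c_0$ is small and then $C_0$ is large, the right side of (16) is at most $\frac12\lambda_{\min}(I)$ on $\mathcal B$. This proves the Hessian bounds.

*The gradient.* Let $\|v\|_I=1$. The variable $v\cdot\nabla\log\mathbb P_{t^*}(X)$ is centered, has variance one, and is bounded by $C\sqrt{n/\kappa}$. Apply Bernstein's inequality to the vectors of an $I$-orthonormal basis and to the vectors $I^{-1}\mathbf 1_e/\sqrt{(I^{-1})_{ee}}$. Under (2) the variance term dominates. So $z=I^{-1}\nabla\ell(t^*)$ satisfies
$$\|z\|_I\le C\sqrt{\frac{nL}m},\qquad|z_e|\le C\sqrt{\frac{\log(n/\varepsilon)}{m\kappa_e}}\quad\text{for all }e.\tag{17}$$
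For large $C_0$ this gives $\|z\|_I\le r/100$. On $\mathcal B$,
$$\ell(t)-\ell(t^*)\le\|z\|_I\|t-t^*\|_I-\tfrac14\|t-t^*\|_I^2.$$
Hence $\|\hat t-t^*\|_I\le4\|z\|_I\le r/25$. This proves (i), and shows that $\nabla\ell(\hat t)=0$.

*The global statement.* The paths in (1) have at most $2\log_2n+3$ edges. Their correlations are thus at least $n^{-C}$ throughout $\mathcal T$. On $\mathcal T$, the function $\log\mathbb P_t(X)$ is bounded in absolute value by $Cn$ and is $C\sqrt n$-Lipschitz.

Put $\tau=\sqrt{L/m}$. By choosing $C_1$ large, we can make $\tau$ smaller than any prescribed power of $1/n$. In particular (3) implies (2), because $\kappa\ge n^{-C}$. Apply Hoeffding's inequality to the correlations in (1), and to $\ell$ on an $(nm)^{-2}$-net of $\mathcal T$. This gives
$$\|\tilde t-t^*\|_2\le n^C\tau,\qquad\sup_{\mathcal T}|\ell-\mathbb E\ell|\le n^C\tau.\tag{18}$$

If $t\in\mathcal T\setminus\mathcal B$, then $\|t-t^*\|_2\ge cr\ge n^{-C}$. By (1), some correlation differs from its true value by at least $n^{-C}$. The total variation distance between the two leaf laws is therefore at least $n^{-C}$, and Pinsker's inequality gives $\mathbb E\ell(t)\le\mathbb E\ell(t^*)-n^{-C}$. Consequently
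$$\ell(t)\le\ell(t^*)-n^{-C}+2n^C\tau,\qquad\ell(\tilde t)\ge\ell(t^*)-n^C\tau.$$
These exponents do not depend on $C_1$. Taking $C_1$ large proves both assertions of (ii). ∎

*Proof of Theorem 3.4.* (i) Let $A$ be the average of $\nabla^2\ell+I$ along the segment from $t^*$ to $\hat t$. Since $\nabla\ell(\hat t)=0$,
$$\hat t-t^*=z+I^{-1}A(\hat t-t^*).$$
By (16) and (17), both $\|\hat t-t^*\|_2$ and $\|A\|_{\rm op}$ are at most $C\sqrt{nL/(m\kappa)}$. The last term therefore has $I$-norm at most $CnL/(\kappa^{3/2}m)$. Now use (17), Theorem 3.2(iii), and the inequality $|x_e|\le\sqrt{(I^{-1})_{ee}}\,\|x\|_I$.

(ii) Choose an endpoint $u$ of $e$ with $\kappa_u=\kappa_e$, and let $t'=t^*+2\eta\zeta^u$. Label the branches at $u$ in decreasing order of signal. The density (15) changes by
$$\Delta'-\Delta=(e^{4\eta}-1)\langle Y_2,Y_3\rangle+(e^{2\eta}-1)\langle Y_1Y_2,Y_3\rangle.$$
Since $\Delta\ge\delta^2$, the $\chi^2$-divergence of one sample is at most $C\eta^2\kappa_e$. If $m\le c/(\kappa_e\eta^2)$, the two $m$-sample laws are within total variation distance $\frac12$. As $|t'_e-t^*_e|=2\eta$, the two error probabilities sum to at least $\frac12$. ∎

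## C Proofs of the Computational Guarantees

A global run is also a confined run. Indeed, updates never decrease $\ell$, so Theorem 3.3(ii) keeps every iterate in $\mathcal B$.

Say that a family of blocks is *$K$-stable* if every $v$ can be written as $\sum_Bv^B$, with $v^B$ supported on block $B$ and $\sum_BI[v^B]\le K\,I[v]$. Let $\Pi_B$ be the $I$-orthogonal projection onto vectors supported on $B$. Writing $I[v]=\sum_B(\Pi_Bv)^\top Iv^B$ and applying Cauchy–Schwarz gives
$$\sum_B\|\Pi_Bv\|_I^2\ge\frac{\|v\|_I^2}K.\tag{19}$$

**Lemma C.1.** *The stars are $(C_q/\delta)$-stable, and the edges are $(C_q\Gamma/\delta)$-stable.*

*Proof.* The first claim combines parts (i) and (ii) of Theorem 3.2. For $e\in E_u$, part (ii) gives
$$I_{ee}\le C_q\delta^{-1}y_u^{(1)}y_u^{(2)}\le C_q\delta^{-1}\Gamma\kappa_u.$$
With the splitting from part (i), (4) then yields
$$\sum_eI_{ee}v_e^2\le2\sum_u\sum_{e\in E_u}I_{ee}(v^u_e)^2\le\frac{C_q\Gamma}\delta\sum_uM_u[v^u]\le\frac{C_q\Gamma}\delta I[v].\qquad∎$$

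*Proof of Theorems 3.5 and 3.6(i).* On $\mathcal B$, Theorem 3.3(i) gives
$$\tfrac14\|t-\hat t\|_I^2\le\operatorname{gap}(t)\le\|t-\hat t\|_I^2.$$
We have $\|t^0-\hat t\|_I\le2r/25$, and the gap never increases. So every iterate $t$ satisfies $\|t-\hat t\|_I\le4r/25$ and $\|t-t^*\|_I\le r/5$.

Let $h=I^{-1}\nabla\ell(t)$. The Hessian bounds give $\|h\|_I\le8r/25$ and
$$\operatorname{gap}(t)\le\max_{s\ge0}\big(s\|h\|_I-s^2/4\big)=\|h\|_I^2.$$
The point $t+\frac12\Pi_Bh$ lies in $\mathcal B$ and differs from $t$ only on $B$. It increases $\ell$ by at least $\frac14\|\Pi_Bh\|_I^2$, and the block update does at least as well.

If there are $N$ blocks and they are $K$-stable, (19) shows that a random update multiplies the expected gap by at most $1-1/(4KN)$. After $k$ sweeps the factor is at most $e^{-k/(4K)}$. Now apply Lemma C.1. ∎

The remaining two results concern the iteration near $\hat t$. Put $\hat I=-\nabla^2\ell(\hat t)$, so that $\frac12I\preceq\hat I\preceq2I$. Let $\hat\Pi_B$ be the $\hat I$-orthogonal projection onto vectors supported on $B$.

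For starts close to $\hat t$, a block update is the unique critical point of its slice of $\mathcal B$, with either domain. By the implicit function theorem, it is a smooth map that fixes $\hat t$ and has derivative $\mathrm{Id}-\hat\Pi_B$ there. Also $\operatorname{gap}(\hat t+x)=\frac12\hat I[x]+o(\|x\|_2^2)$.

For a sequence of blocks $B_1,\dots,B_N$, define
$$h_0=h,\qquad p_j=\hat\Pi_{B_j}h_{j-1},\qquad h_j=h_{j-1}-p_j.$$
From the start $\hat t+sh$, the ratio of the final gap to the initial gap tends to $\hat I[h_N]/\hat I[h]$ as $s\to0$, uniformly over unit vectors $h$. By Pythagoras,
$$S:=\hat I[h]-\hat I[h_N]=\sum_j\hat I[p_j].\tag{20}$$

*Proof of Theorem 3.6(ii).* Let $u$ attain $\Gamma$, and let $e$ be its edge of largest signal. Apply (5) to the branch through $e$ and the union of the other two branches. By Lemma A.1 and (7),
$$I_{ee}=\mathbb E_\otimes\frac{\mu^2}{1+\mu}\ge q^{-2}y_u^{(1)}y_u^{(2)}.$$
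The operator $\sum_{e'}\hat\Pi_{e'}$ equals $\operatorname{diag}(\hat I)^{-1}\hat I$. Its least eigenvalue $\lambda$ therefore satisfies
$$\lambda\le\frac{\hat I[\zeta^u]}{\operatorname{diag}(\hat I)[\zeta^u]}\le\frac{4I[\zeta^u]}{I_{ee}}\le\frac{C_q}{\delta\Gamma}.$$
Let $h$ be a corresponding eigenvector, so that $\sum_{e'}\hat I[\hat\Pi_{e'}h]=\lambda\hat I[h]$.

We now use the projection inequality of Gao (2015), whose proof takes one line here:
$$S\le2h^\top\hat I(h-h_N)=2\sum_j(\hat\Pi_{B_j}h)^\top\hat Ip_j\le2\Big(S\sum_j\hat I[\hat\Pi_{B_j}h]\Big)^{1/2}.$$
Thus $S\le4\sum_j\hat I[\hat\Pi_{B_j}h]$. Taking expectations gives $\mathbb ES\le4k\lambda\hat I[h]$, as required. ∎

## D Cyclic Order for Two States

**Lemma D.1.** *Assume A1 and $q=2$. For any vectors $v^u$ supported on the stars,*
$$I\Big[\sum_uv^u\Big]\le C\log^2n\sum_uI[v^u].$$

*Proof.* Use the notation of Section A.2 with $v=\sum_uv^u$. Identify states with $\pm1$ and magnetizations with scalars. For a function $G$ of $X_u$, let $J_u(G)=\mathbb E[G^2/(1-Z_u^2)]$.

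*One merge.* Let $u$ have children $a,b$. Regard $D_u$ and $\dot Z_u$ as linear functions of arbitrary odd inputs $\dot Y_a,\dot Y_b$. Put $\tilde J_i=\mathbb E[\dot Y_i^2/(1-Y_i^2)]$. Linearize the identity
$$\log(1+\mu_u)+\log(1+\sigma_uZ_u)=\log(1+\sigma_uY_a)+\log(1+\sigma_uY_b).$$
On the left, the second derivative term has mean zero given $X_u$. On the right, the two terms are independent and centered given $\sigma_u$. Taking second moments gives
$$\mathbb ED_u^2+J_u(\dot Z_u)=\tilde J_a+\tilde J_b.$$

Flipping the sign of $X_a$ shows that $\mathbb ED_u^2=\mathbb E_\otimes[\dot\mu_u^2/(1-\mu_u^2)]$. Apply Cauchy–Schwarz to $\dot\mu_u=\dot Y_aY_b+Y_a\dot Y_b$, with the two weights in
$$1-\mu_u^2=\tfrac12(1-Y_a^2)(1+Y_b^2)+\tfrac12(1-Y_b^2)(1+Y_a^2).$$
This gives $\mathbb ED_u^2\le\gamma_b\tilde J_a+\gamma_a\tilde J_b$, where $\gamma_i=\mathbb E[2Y_i^2/(1+Y_i^2)]\le\min(1,2y_i)$. Combining the two relations, for $\omega\in[0,1]$,
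$$\mathbb ED_u^2+\omega J_u(\dot Z_u)\le\big(\omega+(1-\omega)\gamma_b\big)\tilde J_a+\big(\omega+(1-\omega)\gamma_a\big)\tilde J_b.\tag{21}$$

*Inherited and local parts.* For internal $u$, let $G_u=\dot Z_u+v^u_{e_u}Z_u$. At leaves, set $G_u=0$ and $J_u(G_u)=0$. For a child $a$ of $u$,
$$\dot Y_a=\theta_aG_a+v^u_{e_a}Y_a.$$
So $(D_u,G_u)=(D',G')+(D'',G'')$. The first pair is produced by the inputs $\theta_aG_a,\theta_bG_b$. The second is the pair obtained when $v=v^u$.

The first pair satisfies (21), with $\tilde J_i\le\theta_i^2J_i(G_i)$. For the second, let $W$ be the magnetization of $u$ from outside its subtree. The score for $v^u$ is the orthogonal sum $D''+G''W/(1+Z_uW)$. Hence
$$I[v^u]\ge\mathbb E(D'')^2+\tfrac12w_u\mathbb E(G'')^2.$$
Since $1-Z_u^2=(1-Y_a^2)(1-Y_b^2)/(1+\mu_u)^2\ge\delta^2/4$, it follows that
$$\mathbb E(D'')^2+w_uJ_u(G'')\le C\,I[v^u].\tag{22}$$

*Weights.* Let $\eta=\delta/\log n$. Define, from the root downward,
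$$\omega_{u_0}=\theta_{u_0}^2,\qquad\omega_a=(1+\eta)\theta_a^2\big(\omega_u+(1-\omega_u)\gamma_b\big).$$
These lie in $[0,1]$, because $(1+\eta)(1-\delta)^2\le1-\delta$. Unrolling the recursion gives $\omega_a\le2\sum_{k\ge1}(1+\eta)^ks_k$. Here $s_k$ is the mean squared magnetization of $a$ given the subtree that leaves the path to $o$ at $k$ edges above $a$; the last term uses the leaf $o$ itself.

Each $s_k$ is at most $\min(w_a,(1-\delta)^{2k})$, and $w_a\ge n^{-C}$. Splitting the sum at $k=C\log n$ gives $\omega_a\le Cw_a\log n$.

Now use $(x+x')^2\le(1+\eta)x^2+(1+1/\eta)x'^2$ with (21) and (22):
$$\mathcal E_u+\omega_uJ_u(G_u)\le\omega_aJ_a(G_a)+\omega_bJ_b(G_b)+C\log^2n\;I[v^u].$$
At the root, $\mathcal E_o=\mathbb E[\dot Y_{u_0}^2/(1-Y_{u_0}^2)]\le\omega_{u_0}J_{u_0}(G_{u_0})$. Sum over $u$ and apply Lemma A.3. ∎

*Proof of Theorem 3.7.* Lemma D.1 also holds for single-edge blocks: assign each edge to one star, at the cost of a factor three. Replacing $I$ by $\hat I$ changes the constants in Lemmas C.1 and D.1 by at most a factor four.

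Consider the Gram operator $(\hat\Pi_{B_j}\hat\Pi_{B_i})_{j,i}$ on the direct sum of the $N$ block spaces. By Lemma D.1, its norm is at most $\Lambda=C\log^2n$. Splitting the indices dyadically writes its strictly lower triangular part as a sum of $\lceil\log_2N\rceil$ operators, each a direct sum of submatrices. That part therefore has norm at most $\Lambda\lceil\log_2N\rceil$, as in Griebel and Oswald (1995).

Since $\hat\Pi_{B_j}h=p_j+\sum_{i<j}\hat\Pi_{B_j}p_i$, (19) and (20) give
$$\frac{\hat I[h]}{4K}\le\sum_j\hat I[\hat\Pi_{B_j}h]\le\big(1+\Lambda\lceil\log_2N\rceil\big)^2S,$$
where $K$ is the stability constant of Lemma C.1. So $\hat I[h_N]\le\big(1-c/(K\log^6n)\big)\hat I[h]$. After halving $c$, the same bound holds for the gap in a neighborhood of $\hat t$. ∎

## E Proof of Corollary 3.8

(a) We use the standard second-moment argument (Evans et al., 2000). In a rooted binary subtree, set $F_u=\chi(\sigma_u)$ at the leaves and $F_u=\frac12(F_a/\theta_a+F_b/\theta_b)$ elsewhere. Then $\mathbb E[F_u\mid\sigma_u]=\chi(\sigma_u)$. The numbers $Q_u=\|F_u\|^2/(q-1)$ equal one at the leaves and satisfy
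$$Q_u=\tfrac12+\tfrac14\big(Q_a/\theta_a^2+Q_b/\theta_b^2\big).$$
By induction, $Q_u\le1/(2-e^{2g})$. Since $Z_u=\mathbb E[\chi(\sigma_u)\mid X_u]$, we have $(F_u,Z_u)=q-1$. Cauchy–Schwarz gives $\|Z_u\|^2\ge(q-1)(2-e^{2g})$. All signals are therefore bounded below.

(b) Conditional expectation contracts $L^2$ norms, so $\theta^2x_{k-1}\le x_k\le x_{k-1}$. At a vertex of height $k$, two signals equal $\theta^2x_{k-1}$.

The third branch contains a complete subtree of height $k$ whose root is within two edges. Its signal is thus at least $\theta^4x_k$. After its first edge, that branch begins with $k$ complete levels, so by the Markov property its signal is at most $\theta^2x_k$.

All three signals therefore lie in $[\theta^6x_{k-1},\theta^2x_{k-1}]$. This gives $\Gamma\le\theta^{-4}$ and $\kappa\asymp x_{d-1}^2$. Apply Theorem 3.2(iii).

(c) The signals at the subdividing vertex are $\theta^2,\theta^2x_d,\theta^2x_d$, so $\Gamma\ge1/x_d$. For $q=2$, averaging over signs in (5) gives
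$$\|Z_u\|^2=\mathbb E_\otimes\frac{Y_a^2+Y_b^2-2Y_a^2Y_b^2}{1-Y_a^2Y_b^2}\le y_a+y_b.$$
Hence $x_d\le(2\theta^2)^d$. The claim follows since $2^d=(n-1)/2$.

(d) Erdős et al. (1999) prove the following for both distributions: with probability tending to one, every edge has a leaf within $O(\log\log n)$ edges on each side. On that event, the bound after Definition 3.1 makes every signal at least $(\log n)^{-C}$. ∎
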